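# Counting States with Discs: Robust Stability with Order-Limited Uncertainty Induced by Symmetric SRG Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many states does an uncertainty need to destabilise a feedback loop, if its scaled relative graph (SRG) must stay in a prescribed region? We answer in terms of the $N$-th *core* of the region: the points joined to their mirror images in the real axis by a chain of $N$ discs inside the region. For scalar uncertainty and an open, simply connected, symmetric region, the core is exactly the value set at order $N$. This gives a necessary and sufficient robust stability condition at every order. For multivariable uncertainty of any size and an open, hyperbolically convex region, separation from the $N$-th core is necessary at order $N+3$. This is sharp up to the additive constant when the region is also bounded and convex, with the origin in its closure. For sectors with angular bounds $-\pi<\alpha<0<\beta<\pi$, the worst-case gap between order $N$ and unrestricted order decays exactly like $(\sqrt2-1)^N$, in every dimension. For these sectors the SRG condition is not necessary even at unrestricted order, which disproves the sectorial part of a conjecture of Zhang, Zhao, Braun and Chen.

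## I. INTRODUCTION

A robust stability condition is shown to be non-conservative by exhibiting an admissible uncertainty that destabilises the loop whenever the condition fails. For the small-gain theorem this witness is simple: in the scalar case one state suffices [1, Thm. 9.1], [2]. Knowing that such an uncertainty has low order therefore gains nothing, and order is usually left out of the uncertainty description.

Scaled relative graphs [3]–[5] and their $\theta$-variants [6] allow the disc of the small-gain theorem to be replaced by other regions. Zhang, Zhao, Braun and Chen [7] proved that, for a mirror-symmetric region, SRG separation is necessary and sufficient for robust nonsingularity against complex matrices. For systems they proved sufficiency, and they conjectured necessity for cones and sectors [7, Rem. 6]. Yang, Chen and Qiu [8] have since obtained necessity for a class of phase-bounded uncertainties, and they describe the general real-rational interpolation problem as largely open. These results place no bound on the order. At the other extreme, order zero leads to the real stability radius [9] and its recent angular counterpart [10].

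This paper studies the orders in between. To our knowledge, it has not been asked what the shape of an SRG region says about the number of states in a worst-case uncertainty. The contributions are as follows.

1. For scalar uncertainty in an open, simply connected region symmetric about the real axis, we give an exact graphical condition at each order (Theorem 1). One state corresponds to one disc in a chain.
2. For multivariable uncertainty in an open, hyperbolically convex region, three more states always suffice, regardless of dimension. For bounded convex regions with the origin in their closure, the scalar count is also a worst-case lower bound (Theorem 2).
3. For angular bounds $-\pi<\alpha<0<\beta<\pi$, six states force separation from the interior of the cone (Corollary 1). No finite number does so for the sector. We find the sharp rate of convergence and disprove the sectorial conjecture (Theorem 3).

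The lower bounds rest on the Grace–Walsh–Szegő theorem, whose use in studying ranges of polynomials is classical [11]. The closest function-theoretic question we know is the maximal range problem of Córdova and Ruscheweyh (see [12]), which concerns polynomials of given degree with a prescribed value at the origin.

*Outline.* Sec. II formulates the problem and Sec. III relates states to chains of discs. Sec. IV gives the robust stability results, and Sec. V computes exact margins in an example. Longer proofs are in the Appendix.

### A. Notation

We write $\mathbf i=\sqrt{-1}$ and $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}\cup\{\infty\}$. The set of stable, proper, real-rational matrices is $\mathcal{RH}_\infty^{n\times n}$, and *order* means McMillan degree.

The reflection of $z$ in the axis $e^{\mathbf i\theta}\mathbb R$ is $z_\theta=e^{2\mathbf i\theta}\bar z$. A set invariant under this reflection is *$\theta$-symmetric*, or *symmetric* if $\theta=0$. A bar over a set denotes conjugation, and cl denotes closure. Cones and sectors are
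$$\mathbf C[\alpha,\beta]=\{z:\alpha\le\angle z\le\beta\}\cup\{0\},\qquad \mathbf S_\gamma[\alpha,\beta]=\{z\in\mathbf C[\alpha,\beta]:|z|\le\gamma\}.$$

Unless called open, a *disc* is closed and bounded, possibly of radius zero. A disc containing two given points contains a disc with both on its boundary: shrink it towards one point and then towards the other.

## II. PROBLEM FORMULATION

### A. Order-Limited Uncertainties

For $u,v\in\mathbb C^n$ with $u\ne0$, the *$\theta$-points* of the pair $(u,v)$ are the solutions $z,z_\theta$ of
$$|z|=\frac{\|v\|}{\|u\|},\qquad \operatorname{Re}(e^{-\mathbf i\theta}z)=\frac{\operatorname{Re}(e^{-\mathbf i\theta}u^{\mathsf H}v)}{\|u\|^2}.$$
By the Cauchy–Schwarz inequality,
$$u^{\mathsf H}v/\|u\|^2\ \text{ lies on the segment }[z,z_\theta].\tag{1}$$
The set $\mathbf{SRG}_\theta(M)$ consists of the $\theta$-points of the pairs $(u,Mu)$. The set $\mathbf{SRG}^{-1}_\theta(M)$ consists of those of the pairs $(Mv,v)$ with $Mv\neq0$, so it never contains $0$.

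A $\theta$-symmetric region $\mathbf X$ induces the uncertainty sets
$$\mathcal X_\theta=\{\Delta\in\mathcal{RH}_\infty^{n\times n}:\mathbf{SRG}_\theta(\Delta(\mathbf i\omega))\subseteq\mathbf X\ \text{ for all }\omega\in[0,\infty]\},$$
$$\mathcal X^N_\theta=\{\Delta\in\mathcal X_\theta:\Delta\text{ has order at most }N\}.$$
We omit $\theta$ when it is zero. If $\mathbf X$ is open, then so is $\{M:\mathbf{SRG}_\theta(M)\subseteq\mathbf X\}$, by compactness of the unit sphere.

### B. Robust Stability Problem

**Definition 1.** A plant $G\in\mathcal{RH}_\infty^{n\times n}$ is *robustly stable (RS)* with respect to a set $\Xi$ if $(I+G\Delta)^{-1}\in\mathcal{RH}_\infty^{n\times n}$ for all $\Delta\in\Xi$. It is *separated* from $\mathbf R\subseteq\mathbb C$ if
$$\mathbf{SRG}_\theta^{-1}(-G(\mathbf i\omega))\cap\mathbf R=\emptyset\quad\text{for all }\omega\in[0,\infty].$$

By [7, Thm. 3], if $\mathbf X$ is closed, $\theta$-symmetric and star-shaped about $0$, then separation from $\mathbf X$ implies RS with respect to $\mathcal X_\theta$. Our question is: *from which part of $\mathbf X$ must $G$ be separated when the uncertainty has at most $N$ states?*

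### C. Interpolation Problem

We say that $\Xi$ *interpolates* $(u,v)$ if, for every $\omega_0\in(0,\infty)$, some $\Delta\in\Xi$ satisfies $\Delta(\mathbf i\omega_0)u=v$.

**Observation 1.** Let $\mathbf R$ be open, and let $\Xi$ interpolate every pair with a $\theta$-point in $\mathbf R$. Then RS with respect to $\Xi$ implies separation from $\mathbf R$.

*Proof.* Suppose $u=-G(\mathbf i\omega_0)v\ne0$ and $(u,v)$ has a $\theta$-point in $\mathbf R$. By continuity we may take $\omega_0\in(0,\infty)$. An interpolating $\Delta$ gives $(I+G\Delta)(\mathbf i\omega_0)u=0$. ∎

## III. CHAINS OF DISCS

### A. Chains and Cores

**Definition 2.** A *chain of length $m$* in $\mathbf X$ from $a$ to $z$ consists of points $a=z_0,\dots,z_m=z$ of $\mathbf X$ and discs $\mathbf D_k\subseteq\mathbf X$ containing $z_{k-1}$ and $z_k$. The least such $m$ is $d_{\mathbf X}(a,z)$. For symmetric $\mathbf X$, the *$N$-th core* is
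$$\mathbf X^{[N]}=\{z\in\mathbf X:d_{\mathbf X}(\bar z,z)\le N\}.$$

Cores are symmetric. If $\mathbf X$ is open and $N\ge1$, then $\mathbf X^{[N]}$ is open, since the discs can be enlarged. If $\mathbf X$ is open and connected, then $d_{\mathbf X}$ is finite.

**Lemma 1 (Halving).** Let $\mathbf X$ be symmetric and $m\ge0$.

1. $z\in\mathbf X^{[2m]}$ if and only if $d_{\mathbf X}(x,z)\le m$ for some real $x\in\mathbf X$.
2. $z\in\mathbf X^{[2m+1]}$ if and only if $d_{\mathbf X}(z',z)\le m$ for some $z'$ in a disc that lies in $\mathbf X$ and has real centre.

In particular, each point of $\mathbf X^{[N]}$ is within $\lceil N/2\rceil$ discs of a real point.

*Proof.* See Appendix A.

### B. From States to Discs

**Proposition 1.** Let $\mathbf X\subseteq\mathbb C$ be symmetric, with connected complement in the Riemann sphere. If $\delta\in\mathcal{RH}_\infty$ has order at most $N$ and $\delta(\mathbf i\omega)\in\mathbf X$ for all $\omega\in[0,\infty]$, then $\delta(\mathbb C_+)\subseteq\mathbf X^{[N]}$.

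*Proof.* The constant case is trivial. Otherwise, by the open mapping theorem, the boundary of the compact set $\delta(\mathbb C_+)$ lies in $\delta(\mathbf i\mathbb R\cup\{\infty\})\subseteq\mathbf X$. The complement of $\mathbf X$ is connected, misses this boundary and contains $\infty$. Hence $\delta(\mathbb C_+)\subseteq\mathbf X$.

Let $\mathbb D$ be the closed unit disc. Write $\delta\big(\frac{1+\zeta}{1-\zeta}\big)=a(\zeta)/b(\zeta)$, where $a,b$ are polynomials of degree at most $N$ and $b$ has no zero in $\mathbb D$. Let $A,B$ be the symmetric polynomials in $N$ variables, affine in each, that equal $a,b$ on the diagonal. The Grace–Walsh–Szegő theorem [11, Sec. 3.4] states that every value of such a polynomial on $\mathbb D^N$ is also taken at some $(\zeta,\dots,\zeta)$ with $\zeta\in\mathbb D$.

Applied to $B$, the theorem shows that $B\ne0$ on $\mathbb D^N$. Applied to $A-wB$, it shows that every value $w$ of $F=A/B$ on $\mathbb D^N$ lies in $\delta(\mathbb C_+)$.

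In each variable separately, $F$ is constant or a Möbius map with no pole in $\mathbb D$. It therefore maps $\mathbb D$ onto a disc in $\mathbf X$. Changing the variables from $\bar\zeta$ to $\zeta$ one at a time gives a chain of length $N$ from $\overline{\delta(s)}$ to $\delta(s)$, where $s=\frac{1+\zeta}{1-\zeta}$. ∎

### C. From Discs to States

Let $\mathcal U\subseteq\mathbb C^{n\times n}$ be open. A move from $M$ to $M+R$ is a *step in $\mathcal U$* if $\operatorname{rank}R\le1$ and $M+\mathbf ER\subseteq\mathcal U$ for some disc $\mathbf E$ containing $0$ and $1$. For $n=1$, steps are just the links of a chain.

**Lemma 2 (Two States per Step).** Let $\omega_0\in(0,\infty)$, and let $\Delta_0\in\mathcal{RH}_\infty^{n\times n}$ have order $N_0$ and satisfy $\Delta_0(\mathbf i\omega)\in\mathcal U$ for all $\omega\in[0,\infty]$. Suppose $M$ is reached from $\Delta_0(\mathbf i\omega_0)$ by $m$ steps in $\mathcal U$. Then some $\Delta\in\mathcal{RH}_\infty^{n\times n}$ of order at most $N_0+2m$ satisfies $\Delta(\mathbf i\omega_0)=M$ and $\Delta(\mathbf i\omega)\in\mathcal U$ for all $\omega\in[0,\infty]$.

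*Proof.* See Appendix B.

The worst-case matrices of [7] have two eigenvalues, $z$ and $z_\theta$. Moving them one after the other would double the order. Under the following hypothesis they can be moved together, through non-normal matrices.

**Definition 3.** A region $\mathbf X$ is *$\theta$-hyperbolically convex* if $e^{-\mathbf i\theta}\mathbf X$ is an intersection of sets $\{q>0\}$, where $q(w)=q_0+2q_1\operatorname{Re}w+q_2|w|^2$ has real coefficients.

Open discs centred on the $\theta$-axis are examples. So is $\operatorname{int}\mathbf C[\theta-\psi,\theta+\psi]$ for $\pi/2\le\psi<\pi$: take $q=|w|^2$ and $q=2\operatorname{Re}w-(t+|w|^2/t)\cos\psi$ for all $t>0$. The class is closed under intersection.

Put $q(M)=q_0I+q_1(M+M^{\mathsf H})+q_2M^{\mathsf H}M$. If $z$ is a $\theta$-point of $(u,Mu)$, then $u^{\mathsf H}q(e^{-\mathbf i\theta}M)u=\|u\|^2q(e^{-\mathbf i\theta}z)$. Therefore
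$$\mathbf{SRG}_\theta(M)\subseteq\mathbf X\iff q(e^{-\mathbf i\theta}M)\succ0\ \text{ for every defining }q.\tag{2}$$
This property is unitarily invariant, and a block-diagonal matrix has it exactly when its blocks do.

**Lemma 3 (Mirror Pairs).** Let $\mathbf X$ be open and $\theta$-hyperbolically convex, and let $d_{\mathbf X}(a,z)\le m$. Then $\operatorname{diag}(z,z_\theta)$ is reached from $\operatorname{diag}(a,a_\theta)$ by $m+1$ steps in $\{M\in\mathbb C^{2\times2}:\mathbf{SRG}_\theta(M)\subseteq\mathbf X\}$.

*Proof.* See Appendix C.

**Proposition 2.** Let $\mathbf X$ be open and $\theta$-hyperbolically convex, and let $x,z\in\mathbf X$ with $x$ real. For every $n\geq 1$, the set $\mathcal X^N_\theta$ interpolates all pairs with $\theta$-point $z$, provided that
$$N\ge2\big(d_{\mathbf X}(x,x_\theta)+d_{\mathbf X}(x,z)+1\big).$$

*Proof.* If $n=1$, then $v/u$ is $z$ or $z_\theta$. Both are within $d_{\mathbf X}(x,x_\theta)+d_{\mathbf X}(x,z)$ discs of $x$, so Lemma 2 applies with $\Delta_0=x$.

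Let $n\ge2$ and $\|u\|=1$. By (1), $u^{\mathsf H}v=\lambda z+(1-\lambda)z_\theta$ for some $\lambda\in[0,1]$. Adapting [7, App. A], put
$$\Lambda=\operatorname{diag}(z,z_\theta,x,\dots,x),\qquad u'=(\sqrt\lambda,\sqrt{1-\lambda},0,\dots,0)^{\mathsf T}.$$
The pairs $(u',\Lambda u')$ and $(u,v)$ have the same Gram matrix. Hence $U\Lambda U^{\mathsf H}u=v$ for some unitary $U$.

Starting from $xI$, move the second diagonal entry to $x_\theta$ along a shortest chain. Then apply Lemma 3 to the leading $2\times2$ block to reach $\Lambda$. By (2), these moves are steps in $\{M:\mathbf{SRG}_\theta(M)\subseteq\mathbf X\}$, and they remain so after conjugation by $U$. Apply Lemma 2 with $\Delta_0=xI$. ∎

## IV. SYSTEM ROBUST STABILITY

### A. Robust Conditions: General Regions

**Theorem 1 (Scalar Uncertainty).** Let $n=1$ and $N\ge1$, and let $\mathbf X$ be a nonempty, open, simply connected, symmetric region.

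1. For each $\omega_0\in(0,\infty)$, $\ \{\delta(\mathbf i\omega_0):\delta\in\mathcal X^N\}=\mathbf X^{[N]}$.
2. $G$ is RS with respect to $\mathcal X^N$ if and only if $G$ is separated from $\mathbf X^{[N]}$ and the loop is stable for one real constant $x\in\mathbf X$.

The last requirement is automatic if $0\in\operatorname{cl}(\mathbf X\cap\mathbb R)$.

*Proof.* 1) Proposition 1 gives "$\subseteq$". Conversely, let $z\in\mathbf X^{[N]}$. For $N=2m$, combine Lemmas 1 and 2, starting from a real constant. For $N=2m+1$, take $z'$ from Lemma 1, in a disc with real centre $c$. If $z'$ is real, start from the constant $z'$. Otherwise start from
$$\Delta_0(s)=c\pm|z'-c|\,\frac{\tau-s}{\tau+s},$$
with the sign and $\tau>0$ chosen so that $\Delta_0(\mathbf i\omega_0)=z'$. Lemma 2 adds at most $2m$ states.

2) The set $\mathbf X\cap\mathbb R$ is nonempty, so necessity follows from 1) and Observation 1.

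For sufficiency, first note that $\mathbf X\cap\mathbb R$ is an interval. Indeed, a path in $\mathbf X$ between two real points, together with its mirror image, would wind an odd number of times around any omitted real point between them. By 1), each point of $\mathbf X^{[N]}$ is joined to this interval by a Nyquist curve in $\mathbf X^{[N]}$. Thus $\mathbf X^{[N]}$ is connected.

Let $\mathbf K$ be the image of $\mathbb C_+$ under $-1/G$ in the Riemann sphere. By separation, $\mathbf X^{[N]}$ misses $\partial\mathbf K$, and it contains $x\notin\mathbf K$. Hence it misses $\mathbf K$. By Proposition 1, $1+G\delta$ has no zero in $\mathbb C_+$ for any $\delta\in\mathcal X^N$. ∎

**Theorem 2 (Multivariable Uncertainty).** Let $n,N\ge1$, and let $\mathbf X$ be nonempty, open and hyperbolically convex (with $\theta=0$).

1. If $G$ is RS with respect to $\mathcal X^{N+3}$, then $G$ is separated from $\mathbf X^{[N]}$.
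2. Suppose that $\mathbf X$ is also bounded and convex, with $0\in\operatorname{cl}\mathbf X$. For every $z\notin\operatorname{cl}\mathbf X^{[N]}$, some $G\in\mathcal{RH}_\infty^{n\times n}$ is RS with respect to $\mathcal X^N$ and has $z\in\mathbf{SRG}^{-1}(-G(\mathbf i))$.

*Proof.* 1) By Lemma 1 and Proposition 2, every pair with a point in $\mathbf X^{[N]}$ is interpolated at order $2\lceil N/2\rceil+2\le N+3$. Apply Observation 1.

2) Since $\tau\mathbf X\subseteq\mathbf X$ for $0<\tau\le1$, the compact set $\mathbf K=\operatorname{cl}\mathbf X^{[N]}$ is star-shaped about $0$. So is the open symmetric set
$$\mathbf U=\{g\in\mathbb C:1+gw\ne0\text{ for all }w\in\mathbf K\},$$
which contains $-1/z$. Lemma 2 and Proposition 1 give $g\in\mathcal{RH}_\infty$ with $g(\mathbf i)=-1/z$ and $g(\mathbb C_+)\subseteq\mathbf U$.

Take $G=\operatorname{diag}(g,0,\dots,0)$, and let $\Delta\in\mathcal X^N$. The entry $\Delta_{11}$ has order at most $N$, and $\Delta_{11}(\mathbf i\omega)\in\mathbf X$ by (1) and convexity. Proposition 1 gives $\Delta_{11}(\mathbb C_+)\subseteq\mathbf K$. Hence $\det(I+G\Delta)=1+g\Delta_{11}$ has no zero in $\mathbb C_+$. ∎

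**Remark 1.** Under the hypotheses of 2), and for $N\ge4$, the set of points avoided by *every* plant that is RS at order $N$ lies between $\mathbf X^{[N-3]}$ and $\operatorname{cl}\mathbf X^{[N]}$. This is a worst-case statement. For $n\ge2$, separation from a core does not certify an individual plant. For example, if $-1/g(\mathbf i\omega_0)=z\in\mathbf X$, then $gI_2$ is destabilised by a constant real normal matrix with eigenvalues $z,\bar z$.

### B. Robust Conditions: Conic and Sectorial Regions

From now on let
$$-\pi<\alpha<0<\beta<\pi,\qquad\theta=\tfrac{\alpha+\beta}2,\qquad\psi=\tfrac{\beta-\alpha}2,\qquad\rho=\sqrt2-1.$$

**Corollary 1 (Conic Uncertainty).** For any $n$, if $G$ is RS with respect to the uncertainties of order at most $6$ induced by $\mathbf C[\alpha,\beta]$, then $G$ is separated from $\operatorname{int}\mathbf C[\alpha,\beta]$.

*Proof.* Let $z$ be an interior point of the cone. If $\psi<\pi/2$, take $x=|z|$, and let $\mathbf X$ be the open disc tangent to both sides of the cone at modulus $|z|$. It contains $x$, $x_\theta$ and $z$.

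If $\psi\ge\pi/2$, take $x=1$ and $\mathbf X=\operatorname{int}\mathbf C[\alpha,\beta]$. Each of $x_\theta$ and $z$ lies with $x$ in an open half-plane inside $\mathbf X$.

In both cases the two distances in Proposition 2 are at most $1$. Apply Observation 1. ∎

Adding a gain bound to the cone creates two corners, and these change the answer. Normalise the gain bound to $1$. Let $\mathcal S$ and $\mathcal S^N$ be induced by $\mathbf S=\mathbf S_1[\alpha,\beta]$. Let $\mathcal S(\varepsilon)$ be the set, of unrestricted order, induced by
$$\mathbf S(\varepsilon)=\mathbf S_{1-\varepsilon}[\alpha+\varepsilon,\beta-\varepsilon].$$

**Theorem 3 (Sectorial Uncertainty).** There are constants $c,C,N_0>0$, depending only on $\alpha$ and $\beta$, such that the following hold for all $n\ge1$ and $N\ge N_0$.

1. If $G$ is RS with respect to $\mathcal S^N$, then it is separated from $\mathbf S(C\rho^N)$, and hence RS with respect to $\mathcal S(C\rho^N)$.
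2. Some first-order $G\in\mathcal{RH}_\infty^{n\times n}$ is RS with respect to $\mathcal S^N$ but not with respect to $\mathcal S(c\rho^N)$.
3. Some first-order $G\in\mathcal{RH}_\infty^{n\times n}$ is RS with respect to all of $\mathcal S$ but is not separated from $\mathbf S$.

*Proof.* See Appendix D.

**Remark 2.** Separation from $\mathbf S$ is the sectorial condition whose necessity is conjectured in [7, Rem. 6]. Item 3) disproves that conjecture. Item 1) shows that the condition nevertheless gives the correct margin, because RS with respect to $\mathcal S$ implies separation from $\mathbf S(\varepsilon)$ for every small $\varepsilon>0$. The failure comes from a corner that no real-rational uncertainty attains in the relevant direction.

## V. REMARKS ON EXACT MARGINS

Let $\mathbf H=\{z:|z|<1,\ \operatorname{Re}z>0\}$, which describes strictly passive and strictly contractive uncertainty. The map $z\mapsto e^{-\mathbf i\pi/4}\frac{1+\mathbf iz}{1-\mathbf iz}$ sends $\mathbf H$ onto the quadrant
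$$\mathbf W=\{w\ne0:|\angle w|<\pi/4\},$$
and it sends the real axis into the unit circle.

Every disc in $\mathbf W$ lies in an open inscribed disc $\mathbf B_t$ with diameter $(\rho t,t/\rho)$. The discs $\mathbf B_t$ and $\mathbf B_{t'}$ meet exactly when $\rho^2<t/t'<\rho^{-2}$. By Lemma 1, $\mathbf H^{[N]}$ therefore corresponds to the union of the $\mathbf B_t$ with $\rho^{N-1}\le t\le\rho^{1-N}$. Mapping back, $\mathbf H^{[N]}$ is the union of the open discs with centre $r+\mathbf iy$ and radius $r=(1-y^2)/2$, where
$$|y|\le y_N=\frac{1-\rho^{N-1}}{1+\rho^{N-1}}.$$

**Example 1.** Let $G(s)=(s-1)/(\rho s+\rho^{-1})$. Then $-1/G$ maps the imaginary axis to the circle $|w-1|=\sqrt2$. By Theorem 1, $G$ is RS against uncertainty of order at most $N$ in $\gamma\mathbf H$ exactly when
$$|\gamma(r+\mathbf iy)-1|+\gamma r\le\sqrt2\quad\text{for all }|y|\le y_N.$$
The exact margin $\gamma_N$ is thus the positive root of $y_N^2\gamma^2+\rho(1-y_N^2)\gamma=1$.

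| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\gamma_N$ | 2.414 | 1.613 | 1.222 | 1.087 | 1.035 | 1.014 | 1 |

Knowing that the uncertainty has at most two states raises the admissible gain by 61%. For a disc centred on the real axis, the same knowledge would give no improvement.

## VI. CONCLUSIONS

For scalar loops and open, simply connected, symmetric regions, the order needed to attain a point is the length of the shortest chain of discs joining it to its mirror image. This gives an exact graphical test at every order. Under the convexity hypotheses of Theorem 2, the same count governs the multivariable worst case up to three states. For sectors, the right-angled corners produce the rate $(\sqrt2-1)^N$ and make the SRG condition non-necessary. We have not determined whether the constant three is optimal, nor an exact order-limited test for an individual multivariable plant.

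## APPENDIX

### A. Proof of Lemma 1

The "if" parts follow by joining a chain to its mirror image. For the converse, the case $N=0$ is trivial. Otherwise take a chain $\bar z=z_0,\dots,z_N=z$, padded with discs of radius zero if necessary.

There is a $k$ with $\operatorname{Im}z_{k-1}\operatorname{Im}z_k\le0$, so $\mathbf D_k$ contains a real point $x$. Using the last part of the chain, or the mirror image of the first part, gives
$$d_{\mathbf X}(x,z)\le\min\{k,N-k+1\}.$$
This is at most $m$ unless $N=2m+1$ and $k=m+1$.

In that case let $\mathbf D=\mathbf D_k$ have centre $c$ and radius $r$. Choose $z'\in\{z_m,z_{m+1}\}$ with $\operatorname{Im}z'\operatorname{Im}c\le0$. Then $z'\in\mathbf D\cap\overline{\mathbf D}$. The average of $|w-c|^2$ and $|w-\bar c|^2$ is $|w-\operatorname{Re}c|^2+(\operatorname{Im}c)^2$. Hence the disc
$$\mathbf D'=\{w:|w-\operatorname{Re}c|^2\le r^2-(\operatorname{Im}c)^2\}$$
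satisfies $\mathbf D\cap\overline{\mathbf D}\subseteq\mathbf D'\subseteq\mathbf D\cup\overline{\mathbf D}\subseteq\mathbf X$. It contains $z'$ and $\bar z'$, and one of these is within $m$ discs of $z$. ∎

### B. Proof of Lemma 2

By induction it suffices to treat one step, with data $R$ and $\mathbf E$. Shrink $\mathbf E$ so that $0,1\in\partial\mathbf E$. The map $t\mapsto1/t-1$ sends $\mathbf E$ onto a closed half-plane that has $0$ on its boundary and omits $-1$. Hence $\mathbf E=\{\lambda/(\lambda+\sigma):\sigma\in\mathbb C_+\}$ for some $\lambda$ with $\operatorname{Re}\lambda>0$.

For $\eta>0$ define
$$\sigma(s)=\mathbf i\,\frac{s-\mathbf i\omega_0}{s+\mathbf i\omega_0},\qquad f(s)=\frac{\eta\lambda}{\eta\lambda+\sigma(s)},\qquad \Delta(s)=\Delta_0(s)+f(s)R+\overline{f(\bar s)}\,\overline R.$$
The map $\sigma$ sends $\mathbb C_+$ onto itself. So $f$ is stable and of first order, with $f(\mathbb C_+)=\mathbf E$, $f(\mathbf i\omega_0)=1$ and $f(-\mathbf i\omega_0)=0$. It follows that $\Delta\in\mathcal{RH}_\infty^{n\times n}$ has order at most $N_0+2$ and that $\Delta(\mathbf i\omega_0)=M$.

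Choose a compact neighbourhood $J\subset(0,\infty)$ of $\omega_0$ such that the compact set $\Delta_0(\mathbf iJ)+\mathbf ER$ lies in $\mathcal U$. As $\eta\to0$, $f(\mathbf i\omega)\to0$ uniformly on $[0,\infty]\setminus J$. Also $f(-\mathbf i\omega)\to0$ uniformly on $[0,\infty]$, because $|\sigma(-\mathbf i\omega)|\ge1$ there. For small $\eta$, therefore, $\Delta(\mathbf i\omega)\in\mathcal U$ for all $\omega\in[0,\infty]$. ∎

### C. Proof of Lemma 3

After multiplying by $e^{-\mathbf i\theta}$, we may assume $\theta=0$. Identify $\mathbb R^2$ with $\mathbb C$, and let $M(c,\xi)$ be the real $2\times2$ matrix of the map $u\mapsto cu+\xi\bar u$. As $u$ ranges over nonzero real vectors, the points of $(u,Mu)$ are $c+\xi\bar u/u$ and their conjugates. These trace the circle with centre $c$ and radius $|\xi|$ and its mirror image, as is known from [13]. So the real symmetric matrix $q(M(c,\xi))$ is positive definite whenever $q>0$ on this circle.

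*The matrices.* Take a chain $a=z_0,\dots,z_m=z$ with $z_{k-1},z_k\in\partial\mathbf D_k$. Add $\mathbf D_0=\{a\}$ and $\mathbf D_{m+1}=\{z\}$, and let $c_k$ be the centre of $\mathbf D_k$. We construct $M_k=M(c_k,\xi_k)$ with $|\xi_k|$ equal to the radius of $\mathbf D_k$, starting from $\xi_0=0$.

Since $z_k\in\partial\mathbf D_k$, there is a unit $u_k$ with $c_ku_k+\xi_k\bar u_k=z_ku_k$. Put $\xi_{k+1}=(z_k-c_{k+1})u_k/\bar u_k$. This has the required modulus, and $R=M_{k+1}-M_k$ annihilates $u_k$. Thus $\operatorname{rank}R\le1$.

The end matrices are $M(a,0)$ and $M(z,0)$. A single unitary similarity takes every $M(w,0)$ to $\operatorname{diag}(w,\bar w)$. By (2), it remains to show that
$$H(t)=q(M_k+tR)\succ0$$
for each defining $q$ and each $t$ in the disc $\mathbf E$ with diameter $[0,1]$.

*Real $t\in[0,1]$.* The circle of $M_k+tR$ has centre $c(t)=(1-t)c_k+tc_{k+1}$ and passes through $z_k$. For fixed $w$, the quantity $|w-c(t)|^2-|z_k-c(t)|^2$ is affine in $t$. If it vanishes at some $t\in[0,1]$, it is nonpositive at $0$ or at $1$. So the circle lies in $\mathbf D_k\cup\mathbf D_{k+1}\subseteq\mathbf X$, and $H(t)\succ0$.

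*Complex $t$.* Use a real orthonormal basis whose first vector is $u_k$. Since $Ru_k=0$, the entry $H_{11}$ is a positive constant, and $H_{12}$ is affine in $t$ with real coefficients. The entry $H_{22}$ is a real combination of $1$, $\operatorname{Re}t$ and $|t|^2$. Hence
$$\det H(t)=A_0+A_1\operatorname{Re}t+A_2|t|^2$$
with real $A_j$. Every $t\in\mathbf E$ lies on a circle with diameter $[0,\tau]$ for some $\tau\in[0,1]$. On that circle $|t|^2=\tau\operatorname{Re}t$, so $\det H$ is affine in $\operatorname{Re}t\in[0,\tau]$. It is positive at $t=0$ and $t=\tau$, and therefore on the whole circle. Together with $H_{11}>0$, this gives $H(t)\succ0$. ∎

### D. Proof of Theorem 3

Let $\mathbf W$ be the quadrant of Sec. V, and let $\kappa=\rho^{-2}=\frac{\sqrt2+1}{\sqrt2-1}$. A disc in $\operatorname{cl}\mathbf W$ with centre $w_0$ has radius at most $|w_0|/\sqrt2$. Thus
$$\max_{w\in\mathbf D}|w|\le\kappa\min_{w\in\mathbf D}|w|\quad\text{for every disc }\mathbf D\subseteq\operatorname{cl}\mathbf W.\tag{3}$$
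Conversely, the disc with diameter $[t,t']$ lies in $\mathbf W$ when $0<t\le t'<\kappa t$. Also $w$ and $|w|$ both lie in the open inscribed disc $\mathbf B_{|w|}$. Therefore
$$d_{\mathbf W}(1,w)\le2+\big|\log|w|\big|/\log\kappa\quad\text{for all }w\in\mathbf W.\tag{4}$$

**Proof of 1).** We claim that, for small $\varepsilon$, $\mathcal S^N$ interpolates every pair with a $\theta$-point $z\in\operatorname{int}\mathbf S(\varepsilon)$ whenever
$$N\ge\frac{\log(1/\varepsilon)}{\log(1/\rho)}+C_1,\tag{5}$$
where $C_1$ depends only on $\alpha$ and $\beta$. Since $\tau\mathcal S^N\subseteq\mathcal S^N$ for $0<\tau\le1$, we may rescale $v$ and assume $|z|=1-\varepsilon$.

If $\psi<\pi/2$, let
$$\mathbf X=\mathbf L=\{w:|w|<1,\ 2\operatorname{Re}(e^{-\mathbf i\theta}w)>(1+|w|^2)\cos\psi\}\subseteq\mathbf S.$$
This lens has right angles at $e^{\mathbf i\alpha}$ and $e^{\mathbf i\beta}$. It contains real points near $1$, because $|\theta|<\psi$. It contains $z$ for small $\varepsilon$, because then
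$$\cos(\psi-\varepsilon)>\Big(1+\frac{\varepsilon^2}{2(1-\varepsilon)}\Big)\cos\psi.$$

If $\psi\ge\pi/2$, let $\mathbf X=\operatorname{int}\mathbf S$. This is the union of the open half-discs with angular ranges $(\alpha,\alpha+\pi)$ and $(\beta-\pi,\beta)$. Let $\mathbf L$ be one that contains $z$.

In both cases $\mathbf X$ is open, connected and $\theta$-hyperbolically convex. Fix a real $x\in\mathbf X$. The set $\mathbf L$ is one of at most two fixed regions, each with two right-angled vertices $p_1,p_2$ on the unit circle. A unimodular multiple $h$ of $(w-p_1)/(w-p_2)$ maps $\mathbf L$ onto $\mathbf W$, and $\varepsilon/2\le|h(z)|\le2/\varepsilon$. The inverse of $h$ maps discs in $\mathbf W$ to discs in $\mathbf L$. By (4),
$$d_{\mathbf X}(x,z)\le d_{\mathbf X}(x,h^{-1}(1))+2+\frac{\log(2/\varepsilon)}{2\log(1/\rho)}.$$
Proposition 2 now gives (5).

Take $\varepsilon=\rho^{N-C_1}$. By Observation 1, $G$ is separated from $\operatorname{int}\mathbf S(\varepsilon)$, which contains $\mathbf S(2\varepsilon)\setminus\{0\}$. So $G$ is separated from $\mathbf S(2\varepsilon)$, and [7, Thm. 3] gives RS with respect to $\mathcal S(2\varepsilon)$.

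**Proof of 2) and 3).** The substitution $s\mapsto1/s$ preserves order and stability, and it replaces $[\alpha,\beta]$ by $[-\beta,-\alpha]$. We may thus assume $\beta\ge-\alpha$. Put $p=e^{\mathbf i\beta}$.

*Step 1: reduction to a scalar.* Let $\Delta\in\mathcal S^N$, partitioned with $\Delta_{11}$ scalar. By the maximum principle, $\|\Delta(s)\|\le1$ on $\mathbb C_+$.

We first show that $I+\Delta_{22}$ is invertible on $\mathbb C_+$. If not, there is a unit vector $u=(0,y)$ such that $u^{\mathsf H}\Delta(s)u=-1$ at some point of $\mathbb C_+$. By the maximum principle this also occurs at a boundary point, where $\|\Delta\|\le1$ forces $\Delta u=-u$. Conjugating if necessary, $-1$ is an eigenvalue of $\Delta(\mathbf i\omega)$ for some $\omega\in[0,\infty]$. This contradicts $-1\notin\mathbf S$.

Therefore
$$\delta=\Delta_{11}-\Delta_{12}(I+\Delta_{22})^{-1}\Delta_{21}$$
belongs to $\mathcal{RH}_\infty$. It arises from $\Delta$ by static feedback, so its order is at most $N$. For $n=1$, take $\delta=\Delta$, and $t=0$ below.

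At any frequency $\omega\in[0,\infty]$, put $u_2=-(I+\Delta_{22})^{-1}\Delta_{21}$ and $t=\|u_2\|^2$. Then $\Delta$ maps $(1,u_2)$ to $(\delta,-u_2)$. The sector constraint gives $|\delta|\le1$ and
$$\operatorname{Re}\big(e^{-\mathbf i\theta}(\delta-t)\big)\ge\cos\psi\,\sqrt{(1+t)(|\delta|^2+t)}.$$
The square root lies between $|\delta|+t$ and $\frac{1+|\delta|^2}2+t$. Moreover, $\cos\theta+\cos\psi=2\cos\frac\alpha2\cos\frac\beta2>0$. Hence $\delta(\mathbf i\omega)$ lies in the set $\mathbf Y$, where $\mathbf Y=\mathbf S$ if $\psi\le\pi/2$, and otherwise
$$\mathbf Y=\{w:|w|\le1,\ 2\operatorname{Re}(e^{-\mathbf i\theta}w)\ge(1+|w|^2)\cos\psi\}.$$
In both cases $\mathbf Y$ is compact and star-shaped about $0$. So $\mathbf K=\mathbf Y\cup\overline{\mathbf Y}$ has connected complement in the sphere, and Proposition 1 gives $\delta(\mathbb C_+)\subseteq\mathbf K^{[N]}$.

*Step 2: the core avoids the corners.* The set $\mathbf Y$ meets the unit circle in the arc with angles $[\alpha,\beta]$. So either $\mathbf Y=\overline{\mathbf Y}$ or $p\notin\overline{\mathbf Y}$, and $\mathbf K$ coincides with $\mathbf Y$ near $p$. There it is a right-angled corner, bounded by the unit circle and an orthogonal line or circle. Choose a Möbius map $h$ with $h(p)=0$, and $r_0>0$, such that
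$$h(\mathbf K)\cap\{|w|\le r_0\}\subseteq\operatorname{cl}\mathbf W,\qquad|h|>r_0\text{ on }\mathbb R.$$

Suppose a disc in $\mathbf K$ contains a point $a$ with $\kappa|h(a)|<r_0$. Then $|h|\le\kappa|h(a)|$ on that disc. Otherwise we could shrink the disc towards $a$ until $\max|h|$ lies in $(\kappa|h(a)|,r_0)$, and its image would violate (3).

Each $z\in\mathbf K^{[N]}$ is within $m=\lceil N/2\rceil$ discs of a real point $x$. If $\kappa^m|h(z)|<r_0$, induction along the chain would give $|h(x)|<r_0$, which is false. Hence $|h(z)|\ge r_0\rho^{N+1}$. Since $h$ is Lipschitz near $p$ and the core is symmetric, there is $c_1>0$ with
$$\operatorname{dist}(z,\{p,\bar p\})\ge c_1\rho^N\quad\text{for all }z\in\mathbf K^{[N]}.\tag{6}$$

*Step 3: a circle touching only the corners.* Let $r_*=|p-\frac12|>\frac12$, and put
$$F(w)=r_*^2-|w-\tfrac12|^2=(1-|w|^2)+(\operatorname{Re}w-\cos\beta).$$
We check that $F>0$ on $\mathbf K\setminus\{p,\bar p\}$. If $\psi\le\pi/2$, then $\mathbf K=\mathbf S_1[-\beta,\beta]$ and
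$$F(re^{\mathbf i\varphi})=(1-r)(1+r-\cos\beta)+r(\cos\varphi-\cos\beta).$$
If $\psi>\pi/2$, then $\operatorname{Re}(e^{-\mathbf i\theta}w)\ge\cos\psi$ on $\mathbf Y$. So $\mathbf Y$ lies in the convex hull of its arc, where $\operatorname{Re}w\ge\cos\beta$. In either case $F$ is a sum of two nonnegative terms that vanish together only at $p$ and $\bar p$.

The two sides of $\mathbf K$ leave $p$ in the directions $-p$ and $-\mathbf ip$. The derivatives of $F$ in these directions are $2-\cos\beta$ and $\sin\beta$, both positive. By compactness and symmetry, $F(w)\ge c_2\operatorname{dist}(w,\{p,\bar p\})$ on $\mathbf K$ for some $c_2>0$. Combining this with (6) gives $c_3>0$, depending only on $\alpha$ and $\beta$, such that
$$|\delta(s)-\tfrac12|\le r_*-2c_3\rho^N\quad\text{for all }s\in\mathbb C_+.\tag{7}$$

*Step 4: the plants.* For $r>\frac12$, define the stable first-order plant
$$G_r=\operatorname{diag}(g_r,1,\dots,1),\qquad g_r(s)=\frac{2(s-1)}{(2r-1)s+2r+1}.$$
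It satisfies
$$-\frac1{g_r(s)}=\frac12+r\,\frac{1+s}{1-s},\qquad\det(I+G_r\Delta)=(1+g_r\delta)\det(I+\Delta_{22}).$$
On $\mathbb C_+$, the function $-1/g_r$ stays at distance at least $r$ from $\frac12$. By (7), $G_r$ is RS with respect to $\mathcal S^N$ whenever $r>r_*-2c_3\rho^N$. For $\omega\in(0,\infty)$, the point $-1/g_r(\mathbf i\omega)$ lies in $\mathbf{SRG}_\theta^{-1}(-G_r(\mathbf i\omega))$ and traces the upper half of the circle $|w-\frac12|=r$.

For $r=r_*$, the plant is RS at every order, while this half-circle passes through $p\in\mathbf S$. This proves 3).

For 2), take $N$ large, $r=r_*-c_3\rho^N$ and $\varepsilon=c_3\rho^N/5$. The part of $\operatorname{int}\mathbf S(\varepsilon)$ above the real axis is connected and contains points arbitrarily near $\frac12$. It also contains $(1-2\varepsilon)e^{\mathbf i(\beta-2\varepsilon)}$, whose distance from $\frac12$ is at least $r_*-4\varepsilon>r$. It therefore contains a point $z=-1/g_r(\mathbf i\omega_0)$ with $\omega_0\in(0,\infty)$.

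Apply Lemma 2 in the connected open set $\operatorname{int}\mathbf S(\varepsilon)$, starting from the constant $\frac12$. This gives a scalar $\delta_0$ with $\delta_0I\in\mathcal S(\varepsilon)$ and $\delta_0(\mathbf i\omega_0)=z$. The uncertainty $\delta_0I$ destabilises $G_r$, which proves 2) with $c=c_3/5$. ∎
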